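# Expansions of weighted Karcher means through the harmonic mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel smoothing of diffusion tensors replaces each tensor by a weighted Karcher mean of its neighbors. For tensors uniformly close to a target, Carmichael, Chen, Paul and Peng (2013) expanded the Euclidean, log-Euclidean and affine-invariant means to second order. Their theorems concern the logarithm of the mean for an isotropic target, and its log-determinant for a target with simple eigenvalues. We give a short, self-contained proof of these theorems. Its main step is that, for tensors within a small distance $t$ of the identity, the affine-invariant mean is the midpoint of the arithmetic and harmonic means up to $O(t^3)$. This follows from the first-order condition for the mean and scalar Taylor expansions. No Baker–Campbell–Hausdorff formula, curvature argument or eigenvector perturbation theory is needed. The remainder bounds require no condition on the gaps between eigenvalues.

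**AMS subject classifications:** Primary 62G08; secondary 15B48, 47A64.

**Keywords and phrases:** Karcher mean, harmonic mean, positive definite matrices, diffusion tensor smoothing.

## 1. Introduction

Diffusion tensor imaging describes the motion of water at each voxel of a scan by a positive definite matrix. These matrices are estimated with noise, which is commonly reduced by averaging over neighboring voxels. The average depends on a choice of metric, usually the Euclidean, log-Euclidean or affine-invariant one. Carmichael et al. (2013, Theorems 4.1–4.3) expanded the three averages around a target tensor. The expansions agree to first order, and their second-order terms underlie that paper's comparison of the biases of the smoothers.

The main difficulty is the affine-invariant mean, which is defined implicitly. Carmichael et al. locate it using the Baker–Campbell–Hausdorff (BCH) formula, and then remove it from its own expansion by successive substitutions. They treat anisotropic targets by perturbing eigenvalues and eigenprojections. The shortest earlier route known to us goes back to Arsigny et al. (2007) and appears in Sharon and Wendland (2026, Section 7.2). It compares the affine-invariant and log-Euclidean means through the equality of their determinants and the absence of a quadratic term in the BCH expansion of $\log(e^Ae^Be^A)$. Pennec (2019) obtains higher-order expansions on general manifolds in terms of curvature.

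In this paper we bring in a fourth average, the harmonic mean. Seen from the affine-invariant mean, the arithmetic and harmonic means have opposite second-order displacements. Adding them cancels the displacement, so it never has to be computed. The two identities that show this also locate the mean. What remains is to expand explicit expressions, using only scalar functions of one symmetric matrix at a time.

Several ingredients are borrowed. The first of the two identities, which concerns the arithmetic mean, is used by Carmichael et al. (2013). The idea of deriving the arithmetic–geometric inequality directly from the first-order condition is found in Yamazaki (2013). For nearby positive numbers the midpoint approximation is classical, and for two matrices the midpoint is an early iterate of the arithmetic–harmonic algorithm (see Iannazzo, 2012). The geometric mean of the arithmetic and harmonic means was studied by Moakher and Batchelor (2006) and Kim et al. (2011). Our contribution is to use the cancellation to prove the expansions.

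Section 2 defines the means and Section 3 states the results. Section 4 compares the argument with earlier ones. The Appendix contains the complete proof of the main theorem (Section 5.1), followed by a supplement on full matrix logarithms (Section 5.2).

## 2. Averaging in tensor space

Let $\mathcal P_N$ be the set of real symmetric positive definite $N\times N$ matrices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A\preceq B$ when $B-A$ is positive semidefinite. This order is preserved by expectations and by congruences $A\mapsto gAg^T$. On $\mathcal P_N$ it is reversed by inversion.

Let $D$ be a random element of $\mathcal P_N$ with $D$ and $D^{-1}$ bounded. In smoothing, its distribution is given by the kernel weights, but we do not require it to be discrete. A *weighted Karcher mean* of $D$ is a minimizer of $M\mapsto\mathbb E\,d^2(M,D)$ over $\mathcal P_N$. The distances

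$$
\|A-B\|_F,\qquad \|\log A-\log B\|_F,\qquad d_{Aff}(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F
$$

give the means $\bar D_E$, $\bar D_{LE}$ and $\bar D_{Aff}$, respectively. The first two are explicit, as is the *harmonic mean* $\bar D_H$:

$$
\bar D_E=\mathbb E D,\qquad \log\bar D_{LE}=\mathbb E\log D,\qquad \bar D_H:=\big(\mathbb E(D^{-1})\big)^{-1}.
$$

The first-order condition for the third is the *barycentric equation*

$$
\mathbb E\log\big(\bar D_{Aff}^{-1/2}\,D\,\bar D_{Aff}^{-1/2}\big)=0 \tag{1}
$$

(Karcher, 1977; Moakher, 2005). We recall its short derivation in Section 5.1. Our arguments apply to any minimizer, so uniqueness is not used.

The distance $d_{Aff}(A,B)$ depends only on the eigenvalues of $A^{-1}B$. Hence replacing $D$ by $gDg^T$, with $g$ invertible, applies the same congruence to $\bar D_{Aff}$. This also holds for $\bar D_E$ and $\bar D_H$.

## 3. Comparison of the means under the three geometries

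### 3.1. Second-order expansions

Fix a target $D^0\in\mathcal P_N$ with least eigenvalue $\lambda_{\min}$, and put

$$
\Delta=D-D^0,\qquad X=(D^0)^{-1/2}\Delta(D^0)^{-1/2},\qquad \bar\Delta=\mathbb E\Delta,\qquad \bar X=\mathbb EX .
$$

We assume that

$$
\|X\|\le t\quad\text{almost surely}. \tag{2}
$$

Carmichael et al. assume $\|\Delta\|<t/C$, where $C$ is the largest of the reciprocals of the eigenvalues of $D^0$ and of their nonzero gaps. Since $C\ge1/\lambda_{\min}$, their assumption implies (2).

Throughout, $O(t^k)$ denotes a quantity of norm at most $ct^k$ whenever $t\le t_0$, where $c$ and $t_0$ are positive absolute constants. In particular, they do not depend on $N$, $D^0$ or the distribution of $D$.

When $D^0=\sum_{j=1}^N\lambda_jP_j$ has simple eigenvalues $\lambda_j$ with eigenprojections $P_j$, define for symmetric $K$

$$
\begin{aligned}
a(K)&=\sum_j\frac{\operatorname{tr}(P_jK)}{\lambda_j},\qquad\qquad
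\tilde q(K)=\frac12\sum_{j,k}\frac{\operatorname{tr}(P_jKP_kK)}{\lambda_j\lambda_k},\\
q(K)&=\sum_j\sum_{k\ne j}\frac{\operatorname{tr}(P_jKP_kK)}{\lambda_j(\lambda_k-\lambda_j)}
+\frac12\sum_j\frac{[\operatorname{tr}(P_jK)]^2}{\lambda_j^2}.
\end{aligned}
$$

**Theorem 3.1** (Carmichael et al., 2013, Theorems 4.1–4.3, here under (2)). *Suppose that (2) holds.*

*(a) If $D^0=\lambda_1I$, then*

$$
\begin{aligned}
\log\bar D_E-\log D^0&=\frac{\bar\Delta}{\lambda_1}-\frac{\bar\Delta^2}{2\lambda_1^2}+O(t^3),\\
\log\bar D_{LE}-\log D^0&=\frac{\bar\Delta}{\lambda_1}-\frac{\mathbb E(\Delta^2)}{2\lambda_1^2}+O(t^3),\\
\log\bar D_{Aff}-\log D^0&=\frac{\bar\Delta}{\lambda_1}-\frac{\mathbb E(\Delta^2)}{2\lambda_1^2}+O(t^3).
\end{aligned}
$$

*(b) If $D^0$ has simple eigenvalues, then*

$$
\begin{aligned}
\log\det\bar D_E-\log\det D^0&=a(\bar\Delta)-q(\bar\Delta)+O(Nt^3),\\
\log\det\bar D_{LE}-\log\det D^0&=a(\bar\Delta)-\mathbb E\,q(\Delta)+O(Nt^3),\\
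\log\det\bar D_{Aff}-\log\det D^0&=a(\bar\Delta)-\mathbb E\,\tilde q(\Delta)+(\tilde q-q)(\bar\Delta)+O(Nt^3).
\end{aligned}
$$

These six formulas are equations (19)–(24) of Carmichael et al. Written out, $(\tilde q-q)(\bar\Delta)$ consists of the last two sums in their (24).

**Remark 3.1.** The proof shows that $\tilde q=q$. Thus those two sums vanish, and the last two expansions in (b) coincide. This agrees with the exact identity $\det\bar D_{LE}=\det\bar D_{Aff}$ (Arsigny et al., 2007), which follows by taking the trace of (1).

### 3.2. Reduction to the harmonic mean

The theorem rests on the following midpoint rule.

**Proposition 3.1.** *If $\|D-I\|\le t$ almost surely, then*

$$
\bar D_{Aff}=\tfrac12(\bar D_E+\bar D_H)+O(t^3).
$$

It yields expansions around any target, whatever the multiplicities of its eigenvalues. Write $\ell(M)=\log\big((D^0)^{-1/2}M(D^0)^{-1/2}\big)$.

**Proposition 3.2.** *For any $D^0\in\mathcal P_N$, condition (2) implies*

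$$
\begin{aligned}
\ell(\bar D_E)&=\bar X-\tfrac12\bar X^2+O(t^3),\\
\mathbb E\,\ell(D)&=\bar X-\tfrac12\mathbb E(X^2)+O(t^3),\\
\ell(\bar D_{Aff})&=\bar X-\tfrac12\mathbb E(X^2)+O(t^3).
\end{aligned}
$$

Part (a) of Theorem 3.1 is a special case of this proposition, and part (b) is its trace.

## 4. Discussion

A proof by the symmetric BCH formula needs two inputs beyond (1). One is a preliminary bound placing the unknown mean within $O(t)$ of the target. The other is an expansion, with a uniform remainder, of a function of two noncommuting matrices. That proof is brief once both are granted. Here both are replaced by the pair of identities (4) below. The inequality $e^x\ge1+x$, applied to this pair, locates the mean. The next Taylor term of $e^x$, applied to the same pair, determines it to second order. No general theory of Riemannian means is imported.

Compared with the proof of Carmichael et al., there are two further savings. The unknown second-order term cancels, so no substitutions are needed to evaluate it. Also, the spectral decomposition of the target enters only through an exact identity, after all estimates have been made. This is why eigenvalue gaps are absent from the hypothesis and the remainders.

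## 5. Appendix

### 5.1. Proofs of Proposition 3.1, Proposition 3.2 and Theorem 3.1

Diagonalizing a symmetric matrix $K$ shows that $e^K\succeq I+K$ and that, for $\|K\|\le\frac12$,

$$
\begin{aligned}
e^K&=I+K+\tfrac12K^2+O(\|K\|^3),\\
(I+K)^{-1}&=I-K+K^2+O(\|K\|^3),\\
\log(I+K)&=K-\tfrac12K^2+O(\|K\|^3).
\end{aligned} \tag{3}
$$

*Proof of Proposition 3.1*

Put $G=\bar D_{Aff}$ and $L=\log(G^{-1/2}DG^{-1/2})$, so that $\mathbb EL=0$ by (1). Averaging $D=G^{1/2}e^LG^{1/2}$ and its inverse gives

$$
\bar D_E=G^{1/2}\,(\mathbb Ee^{L})\,G^{1/2},\qquad
\bar D_H=G^{1/2}\,(\mathbb Ee^{-L})^{-1}\,G^{1/2}. \tag{4}
$$

We have $\mathbb Ee^{\pm L}\succeq I\pm\mathbb EL=I$. Together with $(1-t)I\preceq D\preceq(1+t)I$, this gives

$$
(1-t)I\preceq\bar D_H\preceq G\preceq\bar D_E\preceq(1+t)I .
$$

The eigenvalues of $e^L=G^{-1/2}DG^{-1/2}$ therefore lie between $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$, so $L=O(t)$.

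Set $S=\frac12\mathbb E(L^2)=O(t^2)$. By (3), both $\mathbb Ee^{L}$ and $\mathbb Ee^{-L}$ equal $I+S+O(t^3)$. Hence $(\mathbb Ee^{-L})^{-1}=I-S+O(t^3)$. When the two identities in (4) are added, $S$ cancels, leaving $\bar D_E+\bar D_H=2G+O(t^3)$. $\square$

*Proof of Proposition 3.2*

After the congruence by $(D^0)^{-1/2}$ we may assume that $D^0=I$, $D=I+X$ and $\ell=\log$. The first two formulas are then immediate from (3). For the third, use the expansion of the inverse twice:

$$
\bar D_H=\big(I-\bar X+\mathbb E(X^2)+O(t^3)\big)^{-1}=I+\bar X-\mathbb E(X^2)+\bar X^2+O(t^3).
$$

Since $\bar D_E=I+\bar X$, Proposition 3.1 gives

$$
\bar D_{Aff}=I+\bar X-\tfrac12\mathbb E(X^2)+\tfrac12\bar X^2+O(t^3). \tag{5}
$$

By (3), its logarithm is $\bar X-\frac12\mathbb E(X^2)+O(t^3)$. $\square$

*Proof of Theorem 3.1*

(a) Here $X=\Delta/\lambda_1$ and $\ell(M)=\log M-\log D^0$. In particular, $\mathbb E\,\ell(D)=\log\bar D_{LE}-\log D^0$. The three claims are thus those of Proposition 3.2.

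(b) We have $\operatorname{tr}\ell(M)=\log\det M-\log\det D^0$ and $\mathbb E\log\det D=\log\det\bar D_{LE}$. Taking traces in Proposition 3.2, it suffices to show that, for symmetric $K$,

$$
a(K)=\operatorname{tr}\big((D^0)^{-1}K\big),\qquad
q(K)=\tilde q(K)=\tfrac12\operatorname{tr}\big[((D^0)^{-1}K)^2\big].
$$

For $a$ and $\tilde q$, substitute $(D^0)^{-1}=\sum_jP_j/\lambda_j$. The terms of $q$ and $\tilde q$ with $j=k$ agree because $P_j$ has rank one. The other terms agree in pairs, since $\operatorname{tr}(P_jKP_kK)$ is symmetric in $j,k$ and

$$
\frac1{\lambda_j(\lambda_k-\lambda_j)}+\frac1{\lambda_k(\lambda_j-\lambda_k)}=\frac1{\lambda_j\lambda_k}.\qquad\square
$$

*Proof of (1)*

This standard computation is included for completeness. Since $D$ and $D^{-1}$ are bounded, $F(M)=\mathbb E\,d_{Aff}^2(M,D)$ is smooth and may be differentiated under the expectation. It tends to infinity as an eigenvalue of $M$ tends to $0$ or $\infty$, so it has a minimizer.

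Let $G$ be any minimizer and $Y=G^{-1/2}DG^{-1/2}$. For symmetric $K$, put $Y_s=e^{-sK}Ye^{-sK}$. Congruence invariance gives $F(G^{1/2}e^{2sK}G^{1/2})=\mathbb E\operatorname{tr}[(\log Y_s)^2]$. Differentiating at $s=0$ by the rule $\frac{d}{ds}\operatorname{tr}f(Y_s)=\operatorname{tr}(f'(Y_s)\dot Y_s)$, we get

$$
0=-2\,\mathbb E\operatorname{tr}\big[Y^{-1}(\log Y)(KY+YK)\big]=-4\operatorname{tr}(K\,\mathbb E\log Y).
$$

Taking $K=\mathbb E\log Y$ proves (1). $\square$

### 5.2. Expansions of the matrix logarithms

The proof of Theorem 3.1 is now complete. Carmichael et al. also expand the full logarithms around an anisotropic target (their Propositions 8.1–8.3). We recover these supplementary formulas from (5) and the standard resolvent integral for the logarithm. Put $R_s=(D^0+sI)^{-1}$ and

$$
\mathcal L(K)=\int_0^\infty R_sKR_s\,ds,\qquad
\mathcal Q(K)=\int_0^\infty R_sKR_sKR_s\,ds,
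$$

$$
V=\mathbb E[\Delta(D^0)^{-1}\Delta]-\bar\Delta(D^0)^{-1}\bar\Delta .
$$

**Proposition 5.1.** *Let $D^0\in\mathcal P_N$ be arbitrary, and suppose that $\|\Delta\|\le t\lambda_{\min}$ almost surely. Then*

$$
\bar D_{Aff}=D^0+\bar\Delta-\tfrac12V+(D^0)^{1/2}\,O(t^3)\,(D^0)^{1/2}, \tag{6}
$$

*and*

$$
\begin{aligned}
\log\bar D_E-\log D^0&=\mathcal L(\bar\Delta)-\mathcal Q(\bar\Delta)+O(t^3),\\
\log\bar D_{LE}-\log D^0&=\mathcal L(\bar\Delta)-\mathbb E\,\mathcal Q(\Delta)+O(t^3),\\
\log\bar D_{Aff}-\log D^0&=\mathcal L(\bar\Delta-\tfrac12V)-\mathcal Q(\bar\Delta)+O(t^3).
\end{aligned} \tag{7}
$$

*Proof.* The hypothesis implies (2), and undoing the congruence in (5) gives (6). Diagonalization gives

$$
\log M=\int_0^\infty\big[(1+s)^{-1}I-(M+sI)^{-1}\big]\,ds,
$$

which also shows that $\log$ preserves $\preceq$. For symmetric $K$ with $\|K\|\le\kappa\lambda_{\min}$ and $\kappa\le\frac12$, insert the series $(D^0+K+sI)^{-1}=\sum_{n\ge0}(-R_sK)^nR_s$. Since $\|R_s\|=(\lambda_{\min}+s)^{-1}$, the norm of the $n$th term has integral at most $\kappa^n/n$ for $n\ge1$. Thus

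$$
\log(D^0+K)-\log D^0=\mathcal L(K)-\mathcal Q(K)+O(\kappa^3). \tag{8}
$$

Taking $K=\bar\Delta$ gives the first line of (7). Taking $K=\Delta$ and averaging gives the second.

For the third, let $B=D^0+\bar\Delta-\frac12V$. Since $\|V\|\le2t^2\lambda_{\min}$, we have $B\succeq\frac12D^0$ for small $t$. So (6) gives $(1-ct^3)B\preceq\bar D_{Aff}\preceq(1+ct^3)B$ with an absolute constant $c$, and hence $\log\bar D_{Aff}=\log B+O(t^3)$. Now apply (8) with $K=\bar\Delta-\frac12V$. Here $\mathcal Q(K)=\mathcal Q(\bar\Delta)+O(t^3)$, because $\int_0^\infty\|R_s\|^3ds=1/(2\lambda_{\min}^2)$. $\square$

*Spectral form of (7)*

Suppose that the eigenvalues of $D^0$ are simple, and let $H_j=\sum_{k\ne j}P_k/(\lambda_k-\lambda_j)$. In powers of $u=s+\lambda_j$,

$$
R_s=u^{-1}P_j+H_j-uH_j^2+\cdots. \tag{9}
$$

The integrands of $\mathcal L$ and $\mathcal Q$ are rational in $s$ and decay at least as fast as $s^{-2}$, so the residues of each sum to zero. By partial fractions, a principal part $C_1u^{-1}+C_2u^{-2}+C_3u^{-3}$ at $s=-\lambda_j$ therefore contributes $-C_1\log\lambda_j+C_2/\lambda_j+C_3/(2\lambda_j^2)$ to the integral. Multiplying out (9) and using $P_jMP_j=\operatorname{tr}(P_jM)P_j$, we obtain

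$$
\begin{aligned}
\mathcal L(K)&=\sum_j\Big[\frac{\tau_j}{\lambda_j}P_j-(\log\lambda_j)U_j\Big],\\
\mathcal Q(K)&=\sum_j\Big[\frac{\tau_j^2}{2\lambda_j^2}P_j+\frac{\operatorname{tr}(P_jKH_jK)P_j+\tau_jU_j}{\lambda_j}-(\log\lambda_j)W_j\Big],
\end{aligned}
$$

where $\tau_j=\operatorname{tr}(P_jK)$, $U_j=P_jKH_j+H_jKP_j$ and

$$
\begin{aligned}
W_j={}&P_jKH_jKH_j+H_jKP_jKH_j+H_jKH_jKP_j\\
&-P_jKP_jKH_j^2-P_jKH_j^2KP_j-H_j^2KP_jKP_j .
\end{aligned}
$$

With these expressions, the three lines of (7) are equations (47), (48) and (50) of Carmichael et al. (2013), and (6) gives their (49).
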